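# A Short Convergence Proof for Federated Zeroth-Order Optimization using Surrogate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated *zeroth-order optimization* (ZOO) lets several clients minimize the average of their functions from noisy function values. The FZooS algorithm of Shu, Lin, Dai and Low does so with Gaussian process gradient surrogates, which the clients exchange through random Fourier features. Its convergence theorem was proved by carrying a recursive bound on client drift through three long calculations. We give a short proof that (a) derives all three convergence rates from one descent inequality, with no drift recursion, and (b) controls both surrogate errors by one textbook maximal inequality. The proof recovers the stated numbers of communication rounds and random features, permits larger learning rates, and accounts for adaptively chosen queries. It also gives bounds that do not need the posterior uncertainty to decay geometrically, a hypothesis of the original theorem that cannot persist under observation noise.

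## 1 Introduction

In many federated problems, a client can evaluate its objective but cannot differentiate it. This setting is known as federated *zeroth-order optimization* (ZOO) [2]. Finite differences spend many queries on each gradient, so Shu et al. [1] proposed FZooS, which estimates gradients from past queries with a *Gaussian process* (GP) [3] and shares the estimates through *random Fourier features* (RFF) [4]. Their main theorem [1, Thm. 2] bounds the numbers of communication rounds and random features needed for strongly convex, convex and non-convex objectives.

Two challenges arise in proving this theorem (Sec. 3). Firstly, the clients drift apart between communications. Following [5], the original proof unrolls a recursion for the squared drift and carries the resulting weighted sums through each case. Secondly, the surrogates are evaluated at inputs that depend on the observations and on the random features, whereas the original error bounds concern fixed inputs.

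We observe that almost no drift analysis is needed. For a convex objective, averaging the clients increases neither their mean objective value nor their mean squared distance to a minimizer, so the drift can be ignored. For a non-convex objective, a whole round is one inexact gradient step, whose error satisfies a linear inequality that can be solved at once. For the second challenge, we bound both surrogate errors uniformly over the domain by Dudley's inequality. These tools are known (Appx. A), and our contribution is the short proof assembled from them.

After recalling FZooS (Sec. 4), we bound its gradient disparity (Sec. 5.1) and deduce the convergence theorem (Sec. 5.2). Each statement is followed by a comparison with the original, including the places where the original needs repair. Complete proofs are in Appx. C and use no lemma of [1].

## 2 Problem Setup and Notations

We minimize $F\triangleq\frac1N\sum_{i=1}^N f_i$ over $\mathcal X\triangleq[0,1]^d$. A query at $x$ by client $i$ returns $f_i(x)+\zeta$, with independent noise $\zeta\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The $f_i$ are independent, continuously differentiable samples from $\mathcal{GP}(0,k)$. The kernel is shift-invariant, non-constant and normalized, so that
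$$k(x,x')=\mathbb E\cos\big(v^\top(x-x')\big)$$
for a random frequency $v\in\mathbb R^d$. The prior covariance $\Sigma_0\triangleq\mathbb E[vv^\top]$ of $\nabla f_i(x)$ satisfies $\|\Sigma_0\|\le\kappa$.

Our standing hypotheses are that $|f_i|\le1$, that $F$ is $\beta$-smooth, that the iterates and queries stay in $\mathcal X$, and that for some $G>0$,
$$\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla F(x)\|^2\le G\qquad\text{for all }x\in\mathcal X.\tag{1}$$
This is the setting of [1], where independence, centering, normalization and feasibility of the iterates are used implicitly. Since the $f_i$ are random, hypotheses about them are events. "With probability $1-\delta$" therefore means that the event in which the hypotheses hold and the conclusion fails has probability at most $\delta$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[Z]\triangleq\{1,\dots,Z\}$. For a minimizer $x^*$ of $F$, let $D_0\triangleq\|x_0-x^*\|^2$ and $D_1\triangleq F(x_0)-F(x^*)$.

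## 3 Framework and Challenges for the Analysis

### 3.1 Optimization Framework

In round $r\in[R]$, each client takes $T$ steps along estimated gradients, and the server averages the results:
$$x^{(i)}_{r,0}=x_{r-1},\qquad x^{(i)}_{r,t}=x^{(i)}_{r,t-1}-\eta\,\widehat g^{(i)}_{r,t-1}\quad(t\in[T]),\qquad x_r=\frac1N\sum_{i=1}^N x^{(i)}_{r,T}.\tag{2}$$
As in [1], we measure the quality of a step by its *gradient disparity*
$$\Xi^{(i)}_{r,t}\triangleq\big\|\widehat g^{(i)}_{r,t-1}-\nabla F(x^{(i)}_{r,t-1})\big\|^2.$$

### 3.2 Existing Challenges

**Challenge of Client Drift.** The first task is to show that a small disparity implies convergence, even though the clients visit different inputs. The following deterministic result (proof in Appx. C.1) replaces the four lemmas and the theorem of [1, Appx. C.4].

**Proposition 1.** *Suppose that $\frac1N\sum_i\Xi^{(i)}_{r,t}\le E_r$ for all $r\in[R]$ and $t\in[T]$.*

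*(i) If $F$ is $\alpha$-strongly convex and $\eta\le\frac1\beta$, then with $q\triangleq(1-\alpha\eta)^T$,*
$$F(x_R)-F(x^*)\le q^RD_1+\frac{1-q}{2\alpha}\sum_{r=1}^Rq^{R-r}E_r.$$

*(ii) If $F$ is convex and $\eta\le\frac1\beta$, then*
$$\min_{r\in[R]}F(x_r)-F(x^*)\le\frac{D_0}{2\eta TR}+\frac1R\sum_{r=1}^R\Big(\sqrt{dE_r}+\frac{\eta T}2E_r\Big).$$

*(iii) If $\eta\le\frac1{3\beta T}$, then without any convexity,*
$$\min_{r\in[R]}\|\nabla F(x_{r-1})\|^2\le\frac{4D_1}{\eta TR}+\frac9R\sum_{r=1}^RE_r.$$

**Challenge of Adaptivity.** The second task is to find $E_r$ for FZooS. A client evaluates the previous round's surrogate at inputs chosen from newer observations, and its queries depend on the same random features that approximate its kernel. The fixed-input estimates of [1, Appx. C.2] cover neither dependence. We therefore bound the errors at all inputs simultaneously.

## 4 FZooS Algorithm

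**Gradient Surrogates.** Given observations $y\in\mathbb R^\nu$ at inputs $z_1,\dots,z_\nu$, let $K\triangleq[k(z_a,z_b)]_{a,b}$, and let $J(x)$ be the $d\times\nu$ matrix with columns $\partial_xk(x,z_a)$. The posterior mean and covariance of the gradient are
$$\nabla\mu(x)\triangleq J(x)(K+\sigma^2I)^{-1}y,\qquad\Sigma(x)\triangleq\Sigma_0-J(x)(K+\sigma^2I)^{-1}J(x)^\top.\tag{3}$$
Replacing $k$ by its approximation $\widehat k$ with $M$ random features (Appx. B) defines $\widehat K$, $\widehat J$ and $\nabla\widehat\mu$. The surrogate $\nabla\widehat\mu$ can be transmitted as $M$ numbers.

Each client makes $m\ge T$ queries per round on a fixed schedule. Their locations may depend on the features, on earlier observations and on independent randomization. The analysis in [1] has one query per iteration, so $m=T$, and a larger $m$ allows additional active queries. We write $\nabla\mu^{(i)}_{r,t}$, $\nabla\widehat\mu^{(i)}_{r,t}$ and $\Sigma^{(i)}_{r,t}$ for the quantities built from the data that client $i$ holds when it updates $x^{(i)}_{r,t}$. At $t=0$, these data are its $(r-1)m$ queries from earlier rounds. Let $n\triangleq(R-1)m$.

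**Gradient Correction.** Given correction lengths $\gamma_{r,t-1}\in[0,1]$, FZooS runs (2) with
$$\widehat g^{(i)}_{r,t-1}=\Big[\nabla\mu^{(i)}_{r,t-1}+\gamma_{r,t-1}\Big(\frac1N\sum_{j=1}^N\nabla\widehat\mu^{(j)}_{r,0}-\nabla\widehat\mu^{(i)}_{r,0}\Big)\Big]\big(x^{(i)}_{r,t-1}\big).\tag{4}$$

## 5 Theoretical Analysis

### 5.1 Gradient Disparity Analysis

Define the average uncertainty $s_{r,t}\triangleq\frac1N\sum_i\sup_{x\in\mathcal X}\|\Sigma^{(i)}_{r,t}(x)\|$. Fix any $H>0$ such that
$$\frac1N\sum_{i=1}^N\sup_{x\in\mathcal X}\|\nabla f_i(x)-\nabla F(x)\|^2\le H\le NG.$$
By (1), the choice $H=NG$ is always valid, so this is no additional assumption. The next two results are proved in Appx. C.2.

**Theorem 1.** *Let $\delta\in(0,1)$, $\omega_r\triangleq C_1\ln(2Nmr/\delta)$ and $\epsilon_M\triangleq C_2n^3/M$, for sufficiently large constants $C_1(d,k,\sigma)$ and $C_2(d,k,\sigma,\delta)$. With probability $1-\delta$, for all $r\in[R]$ and $t\in[T]$,*
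$$\frac1N\sum_{i=1}^N\Xi^{(i)}_{r,t}\le4\omega_rs_{r,t-1}+8\gamma_{r,t-1}^2(\omega_rs_{r,0}+\epsilon_M)+4(1-\gamma_{r,t-1})^2H.$$

**Corollary 1.** *Suppose that $s_{r,0}\le\bar s_r$, and choose*
$$\gamma_{r,t-1}=\frac H{H+2\omega_r\bar s_r+2NG\epsilon_M/H}.$$
*On the event of Thm. 1, Prop. 1 applies with $E_r=12\omega_r\bar s_r+6\sqrt{NG\epsilon_M}$.*

Both results remain true if $\omega_r$ is replaced by the single number $\omega=\omega_R$. With $H=G$ and the bound $s_{r,t}\le\kappa\rho^{(r-1)T+t}$, they then give Thm. 1 and Cor. 1 of [1].

We distinguish $H$ from $G$ because the original proof applies (1) with a different input for each client, which (1) does not justify. Our convergence theorem holds for every valid $H$. It thus covers both the stronger assumption used in that proof ($H=G$) and the assumption as stated ($H=NG$). Keeping the original correction length under (1) alone multiplies $E_r$ by at most $N$, which leaves the rates below unchanged for fixed $N$.

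### 5.2 Convergence Analysis

The theorem of Shu et al. is the case of geometrically decaying uncertainty (proof in Appx. C.3). The convergence error is the left-hand side of the corresponding part of Prop. 1.

**Theorem 2.** *Suppose that, for some $\rho\in(0,1)$,*
$$s_{r,0}\le\bar s_r\triangleq\kappa\rho^{(r-1)T}\qquad(r\in[R]),\tag{5}$$
*and choose the correction length as in Cor. 1. With probability $1-\delta$, FZooS reaches convergence error $\epsilon$ with the following numbers of features and rounds.*

*(i) For $\alpha$-strongly convex $F$ and $\eta\le\frac1\beta$:*
$$M=\mathcal O\Big(\frac{NG}{\epsilon^2}\Big),\qquad R=\mathcal O\Big(\frac1{\eta T}\ln\frac{D_0}\epsilon+\ln\frac1\epsilon\Big).$$

*(ii) For convex $F$ and $\eta\le\frac1{\beta T}$:*
$$M=\mathcal O\Big(\frac{NG}{\epsilon^2}+\frac{d^2NG}{\epsilon^4}\Big),\qquad R=\mathcal O\Big(\frac{D_0}{\eta T\epsilon}+\frac{\sqrt d}\epsilon\Big).$$

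*(iii) For non-convex $F$ and $\eta\le\frac1{3\beta T}$:*
$$M=\mathcal O\Big(\frac{NG}{\epsilon^2}\Big),\qquad R=\mathcal O\Big(\frac{D_1}{\eta T\epsilon}+\frac1\epsilon\Big).$$

*As in [1], the orders refer to small $\epsilon$ and suppress $\alpha,\beta,\kappa,\rho$, the confidence factor $\omega_1$, and the coefficient of $1/M$ in $\epsilon_M$.*

Thm. 2 compares with [1, Thm. 2] as follows.

**(a) Rates.** The original requires $\eta\le\frac1{10\beta T}$ in (i) and (ii), and $\eta\le\frac7{100\beta T}$ in (iii), so our ranges are larger. The orders of $M$ are the same. In the second terms of $R$, the original has $\sqrt G$ and $\sqrt G+\sqrt[4]{d^2G}$ where we have $1$ and $\sqrt d$. Its proof obtains $\sqrt G+1$ and drops the $1$ [1, Appx. C.5]. Our round counts are therefore of no larger order, and they do not grow with $G$.

**(b) Suppressed factors.** In both analyses, the coefficient of $1/M$ depends on the length of the run. It is of order $(RT)^4\ln(RT)$ in [1, Appx. C.2.2], and of order at most $(RT)^3$ here when $m=T$. The suppressed constants also depend on $d$ in both analyses, and we do not optimize this dependence.

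**(c) Decay hypothesis.** Shu et al. define $\rho_i$ as the largest ratio of $\|\Sigma^{(i)}(x)\|$ after an iteration to its value before, and $\rho$ as the mean of the $\rho_i$. Multiplying the ratios gives $s_{r,t}\le\frac\kappa N\sum_i\rho_i^{(r-1)T+t}$, which they bound by $\kappa\rho^{(r-1)T+t}$. This step is valid for $\rho=\max_i\rho_i$, but for the mean it reverses Jensen's inequality. Read literally, the two choices agree because every $\rho_i$ equals $1$: the first query leaves $\Sigma$ unchanged at the queried input, where $\partial_xk=0$. The literal hypothesis $\rho<1$ is thus never met. We assume only (5), which is the consequence that their proof uses.

Even (5) cannot hold indefinitely, since $s_{R,0}\ge\sigma^2\|\Sigma_0\|/(\sigma^2+n)$ by Lemma C.2. For $m=T$, it bounds $n$ in terms of $\rho,\kappa,k,\sigma$, so the factor in (b) is formally a constant as well. Our proof does not rely on this degeneracy, because Prop. 1 and Cor. 1 hold for any sequence $\bar s_r\ge s_{r,0}$. In the non-convex case, for example, they give
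$$\min_{r\in[R]}\|\nabla F(x_{r-1})\|^2\le\frac{4D_1}{\eta TR}+\frac{108}R\sum_{r=1}^R\omega_r\bar s_r+54\sqrt{NG\epsilon_M}.$$
This tends to zero as $R\to\infty$ whenever $\bar s_r=o(1/\ln r)$ and $M/n^3\to\infty$.

## 6 Conclusion and Discussion

The convergence of FZooS follows from one descent inequality, applied to each local step when $F$ is convex and to each round otherwise, together with uniform bounds on the surrogate errors. Two limitations are inherited from [1]. Firstly, the iterates are assumed to stay in $\mathcal X$. Secondly, the bounds are expressed through the posterior uncertainty, and we do not analyze how quickly a particular query rule reduces it. Any such estimate can be inserted into Cor. 1.

## Appendix A Related Work

**Federated Zeroth-Order Optimization.** The algorithm, the reduction to gradient disparity, the four-term splitting of that disparity and the optimization of the correction length are due to Shu et al. [1], who build on [2, 3, 5]. Theirs is the only earlier proof of the convergence theorem that we know of.

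**Inexact Gradient Methods.** The descent inequality (6) and its use under strong convexity are standard [6, 7], and our convex calculation follows the pattern of [8]. The closest federated counterpart of Prop. 1(i)–(ii) is the FedAvg bound of Hou et al. [9, Thm. E.1], which allows the learning rate $1/\beta$ and in which heterogeneity enters like a gradient bias. Treating a cycle of small steps as one gradient step with error is a classical device for incremental methods [10].

**Gaussian Processes and Random Features.** Descent along GP posterior gradients is analyzed in [11, 12]. In particular, von Rohr et al. [12] handle adaptivity by uniform confidence bounds in a frequentist model. For the squared exponential kernel, they also prove a lower bound of the same order as Lemma C.2. Dudley's inequality is applied to GP posteriors in [13] and to their derivatives in [14]. Uniform $M^{-1/2}$ rates for RFF kernels and their derivatives appear in [15, 16], and we prove the version we need directly.

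## Appendix B Random Fourier Features

Let $v_1,\dots,v_M$ be copies of $v$, and let $b_1,\dots,b_M$ be uniform on $[0,2\pi]$, all independent of each other, of the $f_i$ and of the noise. The RFF kernel [4] is
$$\widehat k(x,x')\triangleq\frac1M\sum_{j=1}^M2\cos(v_j^\top x+b_j)\cos(v_j^\top x'+b_j).$$
Each summand has mean $k(x,x')$, and its gradient in $x$ has mean $\partial_xk(x,x')$.

We will use the finiteness of $V\triangleq\mathbb E(1+\|v\|^2)^2$, which follows from our hypotheses. We may assume that $F$ is $\beta$-smooth with positive probability, since otherwise there is nothing to prove. The second difference quotient of $F$ at the center of $\mathcal X$, along a unit vector $u$ with step $\tau$, is a centered Gaussian with variance
$$\frac{\mathbb E\,(2-2\cos(\tau u^\top v))^2}{N\tau^4}.$$
It lies in $[-\beta,\beta]$ with probability bounded away from zero, so this variance stays bounded as $\tau\to0$. Fatou's lemma gives $\mathbb E(u^\top v)^4<\infty$ for every $u$, and hence $V<\infty$.

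## Appendix C Theoretical Analyses

### C.1 Proof of Proposition 1

If $0<\tau\le1/\beta$ and both $x$ and $x-\tau w$ lie in $\mathcal X$, then smoothness gives
$$\begin{aligned}F(x-\tau w)&\le F(x)-\tau\langle\nabla F(x),w\rangle+\frac\tau2\|w\|^2\\&=F(x)-\frac\tau2\|\nabla F(x)\|^2+\frac\tau2\|w-\nabla F(x)\|^2.\end{aligned}\tag{6}$$
Put $h\triangleq\eta T$ and $\Delta(x)\triangleq F(x)-F(x^*)$. Fix a round $r$, and let $\Delta_t$ and $P_t$ be the averages over the clients of $\Delta(x^{(i)}_{r,t})$ and $\|x^{(i)}_{r,t}-x^*\|^2$. When $F$ is convex, Jensen's inequality handles the server step:
$$\Delta(x_r)\le\Delta_T,\qquad\|x_r-x^*\|^2\le P_T.\tag{7}$$

**Strongly Convex $F$.** Strong convexity gives $\|\nabla F(x)\|^2\ge2\alpha\Delta(x)$. Hence (6) with $\tau=\eta$, averaged over the clients, yields $\Delta_t\le(1-\alpha\eta)\Delta_{t-1}+\frac\eta2E_r$. Applying this $T$ times and then using (7),
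$$\Delta(x_r)\le q\,\Delta(x_{r-1})+\frac{1-q}{2\alpha}E_r.$$
Iterating over $r$ proves (i).

**Convex $F$.** Write a local step as $x^+=x-\eta(g+e)$ with $g=\nabla F(x)$. Then
$$\begin{aligned}\Delta(x^+)&\overset{(a)}\le\langle g,x-x^*\rangle-\frac\eta2\|g\|^2+\frac\eta2\|e\|^2\\&\overset{(b)}=\frac{\|x-x^*\|^2-\|x^+-x^*\|^2}{2\eta}-\langle e,x^+-x^*\rangle,\end{aligned}$$
where (a) uses (6) and convexity, and (b) expands the squares. Since $\mathcal X$ has diameter $\sqrt d$, averaging over the clients gives $\Delta_t\le\frac{P_{t-1}-P_t}{2\eta}+\sqrt{dE_r}$. Applying (6) to the remaining steps of the round gives $\Delta_T\le\Delta_t+\frac h2E_r$. We average over $t\in[T]$ and use (7) to obtain
$$\Delta(x_r)\le\frac{\|x_{r-1}-x^*\|^2-\|x_r-x^*\|^2}{2h}+\sqrt{dE_r}+\frac h2E_r.$$
Averaging over $r$ proves (ii).

**Non-Convex $F$.** Let $g\triangleq\nabla F(x_{r-1})$ and $u\triangleq\frac1{NT}\sum_{i,t}\|\widehat g^{(i)}_{r,t-1}-g\|$. The length of a client's path during the round is, on average over the clients, at most $h(\|g\|+u)$. The triangle inequality and smoothness therefore give
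$$u\le\sqrt{E_r}+\frac\beta{NT}\sum_{i,t}\|x^{(i)}_{r,t-1}-x_{r-1}\|\le\sqrt{E_r}+\beta h(\|g\|+u).$$
As $\beta h\le\frac13$, we get $u\le\frac12(\|g\|+3\sqrt{E_r})$, and so $u^2\le\frac12(\|g\|^2+9E_r)$. By (2), $x_r=x_{r-1}-hw$, where $w$ is the mean of the round's $NT$ gradient estimates. Since $\|w-g\|\le u$, (6) with $\tau=h$ gives
$$F(x_r)\le F(x_{r-1})-\frac h4\|\nabla F(x_{r-1})\|^2+\frac{9h}4E_r.$$
Summing over $r$ proves (iii). ∎

### C.2 Proof of Theorem 1

We use the following form of Dudley's inequality.

**Lemma C.1** ([17, Thm. 8.1.6]). *Let $(Z_z)_{z\in U}$, with $U\subseteq[-1,1]^p$, be a continuous process that is either centered Gaussian or of the form $\sum_j\xi_jg_j(z)$, with fixed functions $g_j$ and independent uniform signs $\xi_j$. Suppose that $\mathbb EZ_z^2\le s$ and $\mathbb E(Z_z-Z_{z'})^2\le Ls\|z-z'\|^2$ for all $z,z'$. Then, for an absolute constant $c$ and all $\lambda\ge0$,*
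$$\mathbb P\Big(\sup_zZ_z^2>cs\,[\,p\ln(2+pL)+\lambda\,]\Big)\le2e^{-\lambda}.$$

This is the cited tail bound applied in the $L^2$ metric after adjoining the zero variable. The diameter is then at most $2\sqrt s$, and the covering number at radius $\tau\sqrt s$ is at most $1+(1+2\sqrt{pL}/\tau)^p$.

#### C.2.1 Gradient Estimation Error

**Lemma C.2.** *After any $\nu$ queries, $\Sigma(x)\succeq\frac{\sigma^2}{\sigma^2+\nu}\Sigma_0$ for all $x$.*

*Proof.* Assume $\nu\ge1$ and put $a=\nu/(\nu+\sigma^2)$. Since $\operatorname{tr}K=\nu$, we have $K\preceq\nu I$ and thus $K/a\preceq K+\sigma^2I$. Therefore
$$\begin{pmatrix}a\Sigma_0&J\\J^\top&K+\sigma^2I\end{pmatrix}\succeq\begin{pmatrix}a\Sigma_0&J\\J^\top&K/a\end{pmatrix}\succeq0,$$
because the second matrix is the prior covariance of $\sqrt a\,\nabla f_i(x)$ together with the $\nu$ function values divided by $\sqrt a$. Taking the Schur complement gives $J(K+\sigma^2I)^{-1}J^\top\preceq a\Sigma_0$, and the claim follows from (3). ∎

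**Lemma C.3.** *With probability $1-\delta/2$, for all $i\in[N]$, $r\in[R]$ and $0\le t<T$,*
$$\sup_x\|\nabla\mu^{(i)}_{r,t}(x)-\nabla f_i(x)\|^2\le\frac{\omega_r}2\sup_x\|\Sigma^{(i)}_{r,t}(x)\|.$$

*Proof.* Condition on the features, the auxiliary randomization and all observations made so far. Each query location is determined by the preceding history, so the likelihood is the same product over clients as for fixed locations. Hence the posterior of $\nabla f_i$ is the usual GP posterior (3), and
$$Z_{x,u}\triangleq u^\top\big(\nabla f_i(x)-\nabla\mu^{(i)}_{r,t}(x)\big),\qquad x\in\mathcal X,\ \|u\|\le1,$$
is a centered Gaussian process with variance at most $s\triangleq\sup_x\|\Sigma^{(i)}_{r,t}(x)\|$. Posterior variances are at most prior variances, so
$$\begin{aligned}\mathbb E(Z_{x,u}-Z_{x',u'})^2&\le2\,\mathbb E\big[(u^\top v)^2\big(2-2\cos v^\top(x-x')\big)\big]+2\,\mathbb E\big((u-u')^\top v\big)^2\\&\le2V\big(\|x-x'\|^2+\|u-u'\|^2\big).\end{aligned}$$
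Apply Lemma C.1 with $p=2d$, $L=2V/s$ and $\lambda=\ln(8NTr^2/\delta)$. By Lemma C.2, $L\le2V(1+rm/\sigma^2)/\|\Sigma_0\|$, so the threshold is at most $\omega_rs/2$ for a suitable $C_1(d,k,\sigma)$. Summed over $i,r,t$, the failure probabilities are at most $\sum_r\delta/(4r^2)<\delta/2$. ∎

#### C.2.2 RFF Approximation Error

**Lemma C.4.** *With probability $1-\delta/2$, for all $r\in[R]$,*
$$\frac1N\sum_{i=1}^N\sup_x\|\nabla\widehat\mu^{(i)}_{r,0}(x)-\nabla\mu^{(i)}_{r,0}(x)\|^2\le\frac{\epsilon_M}2.$$

*Proof.* Let $\Lambda\triangleq\sup_{\mathcal X\times\mathcal X}\big(|\widehat k-k|+\|\partial_x\widehat k-\partial_xk\|\big)$. Let $g_j$ be the $j$-th summand of $\widehat k$, or its derivative in a fixed coordinate of $x$. Both $|g_j|$ and the Lipschitz constant of $g_j$ are at most $4(1+\|v_j\|^2)$. Hence, for a constant $c_d$ depending only on $d$,
$$\mathbb E\sup\Big|\frac1M\sum_j(g_j-\mathbb Eg_j)\Big|\overset{(a)}\le\frac2M\,\mathbb E\sup\Big|\sum_j\xi_jg_j\Big|\overset{(b)}\le c_d\sqrt{\frac VM}.$$
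Here (a) is the symmetrization inequality [18, Lemma 2.3.1]. For (b), we condition on the features, integrate the tail in Lemma C.1 with $p=2d$, $L=1$ and $s=16\sum_j(1+\|v_j\|^2)^2$, and use $\mathbb E\sqrt s\le4\sqrt{MV}$. Summing over the $d+1$ choices of $g_j$ gives $\mathbb E\Lambda\le(d+1)c_d\sqrt{V/M}$.

Now take any data set of at most $n$ queries and any $x\in\mathcal X$, and put $W\triangleq J(K+\sigma^2I)^{-1}$. Since $W(\widehat K+\sigma^2I)=J+W(\widehat K-K)$,
$$\nabla\widehat\mu-\nabla\mu=\big[\widehat J-J-W(\widehat K-K)\big](\widehat K+\sigma^2I)^{-1}y.$$
Both $\|\widehat J-J\|$ and $\|\widehat K-K\|$ are at most $n\Lambda$. Also $\widehat K\succeq0$, and $\sigma^2WW^\top\preceq W(K+\sigma^2I)W^\top\preceq\Sigma_0$ by (3). Thus
$$\|\nabla\widehat\mu(x)-\nabla\mu(x)\|\le\frac{n\Lambda}{\sigma^2}\Big(1+\frac{\|\Sigma_0\|^{1/2}}\sigma\Big)\|y\|.\tag{8}$$
Since $|f_i|\le1$, the data of client $i$ at the start of any round satisfy $\|y\|^2\le Y_i\triangleq2n+2\sum_{a=1}^n(\zeta^{(i)}_a)^2$, where $\zeta^{(i)}_a$ is the noise in its $a$-th query. By Markov's inequality, each of the bounds
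$$\Lambda\le\frac{4(d+1)c_d}\delta\sqrt{\frac VM},\qquad\frac1N\sum_iY_i\le\frac{8n(1+\sigma^2)}\delta$$
fails with probability at most $\delta/4$. Squaring (8) and averaging over the clients proves the lemma for a suitable $C_2(d,k,\sigma,\delta)$. ∎

#### C.2.3 Final Gradient Disparity Analysis

*Proof of Thm. 1.* We work on the events of Lemmas C.3 and C.4. The errors $e_j\triangleq\nabla\widehat\mu^{(j)}_{r,0}-\nabla f_j$ then satisfy
$$\frac1N\sum_j\sup_x\|e_j(x)\|^2\le\omega_rs_{r,0}+\epsilon_M.\tag{9}$$
With $\gamma=\gamma_{r,t-1}$ and all functions evaluated at $x^{(i)}_{r,t-1}$, (4) gives
$$\widehat g^{(i)}_{r,t-1}-\nabla F=\big(\nabla\mu^{(i)}_{r,t-1}-\nabla f_i\big)+\frac\gamma N\sum_je_j-\gamma e_i+(1-\gamma)(\nabla f_i-\nabla F).$$
Averaged over $i$, the squared norm of the first term is at most $\omega_rs_{r,t-1}$ by Lemma C.3. That of each middle term is at most $\gamma^2(\omega_rs_{r,0}+\epsilon_M)$ by (9), and that of the last is at most $(1-\gamma)^2H$. The inequality $\|\sum_{a=1}^4w_a\|^2\le4\sum_{a=1}^4\|w_a\|^2$ finishes the proof. ∎

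*Proof of Cor. 1.* Put $B\triangleq2\omega_r\bar s_r+2NG\epsilon_M/H$, so that $\gamma=H/(H+B)$. Then
$$\begin{aligned}\frac1N\sum_i\Xi^{(i)}_{r,t}&\overset{(a)}\le4\omega_r\bar s_r+4\gamma^2B+4(1-\gamma)^2H=4\omega_r\bar s_r+\frac{4HB}{H+B}\\&\overset{(b)}\le12\omega_r\bar s_r+4\min\Big\{H,\frac{2NG\epsilon_M}H\Big\}\overset{(c)}\le12\omega_r\bar s_r+6\sqrt{NG\epsilon_M}.\end{aligned}$$
Here (a) uses Thm. 1, $H\le NG$ and the fact that further observations do not increase the posterior covariance. Step (b) uses $HB/(H+B)\le\min\{H,B\}$, and (c) bounds a minimum by a geometric mean. ∎

### C.3 Proof of Theorem 2

Put $\theta\triangleq\rho^{1/4}$. We have $\omega_r\le r\omega_1$, $\rho^{(r-1)T}\le\theta^{4(r-1)}$ and $r\theta^{2(r-1)}\le1/(1-\theta^2)$. Cor. 1 therefore gives
$$E_r\le A\theta^{2(r-1)}+E_\infty,\qquad A\triangleq\frac{12\omega_1\kappa}{1-\theta^2},\qquad E_\infty\triangleq6\sqrt{NG\epsilon_M}.$$
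Moreover, $E_\infty\le\tau$ as soon as $M\ge36C_2n^3NG/\tau^2$. In each case below, we insert the bound on $E_r$ into Prop. 1 and sum a geometric series. We then choose $R$, and take $M$ from the required bound on $E_\infty$.

**Strongly Convex $F$.** Let $\lambda\triangleq\max\{e^{-\alpha\eta T},\theta\}\ge q$. Since $q^{R-r}\theta^{2(r-1)}\le\lambda^{R-1}\theta^{r-1}$ and $D_1\le2$, the error is at most
$$\lambda^{R-1}\Big(2+\frac A{2\alpha(1-\theta)}\Big)+\frac{E_\infty}{2\alpha}.$$
It suffices to take $E_\infty\le\alpha\epsilon$ and $R=\mathcal O\big((\frac1{\eta T}+1)\ln\frac1\epsilon\big)$. This has the form in (i), because $\ln\frac1\epsilon\le2\ln\frac{D_0}\epsilon$ once $\epsilon\le D_0^2$. If $D_0=0$, no round is needed.

**Convex $F$.** Since $\eta T\le1/\beta$, the error is at most
$$\frac{D_0}{2\eta TR}+\frac{\sqrt{dA}+A/(2\beta)}{(1-\theta)R}+\sqrt{dE_\infty}+\frac{E_\infty}{2\beta}.$$
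Taking $R$ as in (ii) and $E_\infty\le\min\{\epsilon^2/(16d),\ \beta\epsilon/2\}$ makes each term at most $\epsilon/4$.

**Non-Convex $F$.** The error is at most
$$\frac{4D_1}{\eta TR}+\frac{9A}{(1-\theta)R}+9E_\infty.$$
Taking $R$ as in (iii) and $E_\infty\le\epsilon/27$ makes each term at most $\epsilon/3$. ∎
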